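# A Short Proof of the Convergence Theorem for Function-on-Function Regression by Signal Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the asymptotic theorem of Luo and Qi (2017) for the signal compression estimator. As in that theorem, the predictor has a finite fourth moment, the noise has a finite second moment, and the positive eigenvalues of the signal covariance are simple. One deterministic inequality controls the penalty, the eigenvalue error and the score error of each component together. The convergence rates then follow from Markov's inequality, for penalties of order $n^{-1/2}$ with arbitrary positive constants. The rates require smoothness conditions that are implicit in the original statement and are made explicit here. Almost sure consistency, for a suitable nonrandom number of components, is proved without smoothness conditions.

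## 1 Introduction

Regression of one random curve on another is a basic problem of functional data analysis (Ramsay and Silverman, 2005). We consider the linear model

$$Y(t)=\beta_0(t)+\int_a^b\beta(t,s)X(s)\,ds+\varepsilon(t),\qquad c\le t\le d. \tag{1.1}$$

The signal compression method of Luo and Qi (2017) estimates the leading Karhunen–Loève terms of the integral in (1.1). It constructs uncorrelated scores by successively maximizing a penalized Rayleigh quotient, and regresses the response on them. Their main theoretical result, Theorem 2.3, gives convergence rates for a fixed number of components and almost sure consistency for a suitably chosen number.

Several related estimators have been studied. Silverman (1996) proved consistency of smoothed functional principal components by induction over the components, and Qi and Zhao (2011) obtained rates. Luo and Qi (2015) analyzed a sparse multivariate version of signal compression with fixed design and Gaussian noise. Reduced rank regression (Izenman, 1975) with a ridge penalty is solved by a single generalized eigenvalue problem; see Turri et al. (2023) for the Hilbert space case. That description does not apply here, because the penalty enters the quotient but not the orthogonality constraints.

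The main difficulty is that the sampling error in the quotient grows with the norm of the maximizer, which the constraints do not bound. We avoid most of this error by working with the score vector, which has unit length in $\mathbb R^n$. The norm of the maximizer then enters the upper bound only through the noise, and the penalty absorbs that term. The resulting inequality, (A.5) below, bounds the norm, the roughness, the eigenvalue error and the score error at once.

The only earlier proof we know is in the supplement to Luo and Qi (2017), which we have not seen. According to their main text, it uses central limit theorems for two operator-valued statistics and requires large tuning constants. The present proof needs neither, and it invokes no spectral perturbation theorem. Its probabilistic tools are the inequalities of Markov and Doob.

Some ingredients are familiar. The induction follows the pattern of Silverman (1996), and score vectors in $\mathbb R^n$ are central in Luo and Qi (2015). Our lower bound is the dimension count behind the Courant–Fischer principle. Our upper bound uses the eigenvalue gap in the manner of the curvature lemma of Vu and Lei (2013).

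Section 2 defines the estimator and states the theorem, and Section 3 discusses its scope. All proofs are in the Appendix.

## 2 Signal compression approach

### 2.1 The model and the estimates

Let $X$ and $\varepsilon$ be independent mean zero random elements of $L^2[a,b]$ and $L^2[c,d]$. Let $\beta_0$ and $\beta$ be square integrable, and identify $\beta$ with its Hilbert–Schmidt operator. We write $\|\cdot\|$ for $L^2$ norms and operator norms, and $(u\otimes v)h=\langle v,h\rangle u$. The Sobolev space of functions with square integrable second derivative is denoted by $H^2$.

Put $\Sigma=E[X\otimes X]$. The signal $\beta X$ has covariance $\Lambda=\beta\Sigma\beta^*$. Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be its $r\le\infty$ positive eigenvalues, with orthonormal eigenfunctions $e_j$, and set $\sigma_j=0$ for $j>r$. The targets are $\phi_j=\sigma_je_j$ and $\psi_j=\beta^*e_j/\sigma_j$ for $j\le r$. Directly from these definitions,

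$$\langle\psi_j,\Sigma\psi_l\rangle=\mathbf 1\{j=l\},\qquad \beta\Sigma\psi_j=\phi_j,\qquad \langle\beta x,e_j\rangle=\sigma_j\langle x,\psi_j\rangle. \tag{2.1}$$

Let $(x_i,y_i)$, $i\ge1$, be independent observations from (1.1), of which we use the first $n$. Equip $\mathbb R^n$ with $\langle u,v\rangle_n=u^{\mathsf T}v/n$, and define

$$A\psi=(\langle x_i-\bar x,\psi\rangle)_{i\le n},\qquad \hat\Sigma=A^*A,\qquad \hat G=\frac1n\sum_{i=1}^n(y_i-\bar y)\otimes(x_i-\bar x).$$

Thus $\hat\Sigma$ is the sample covariance, and $\hat G^*\hat G$ is the operator $\hat B$ of Luo and Qi (2017). With $J(\psi)=\|\psi\|^2+\tau\|\psi''\|^2$, the estimate $\hat\psi_k$ is any solution of

$$\max_{\psi\in H^2}\frac{\|\hat G\psi\|^2}{\|A\psi\|_n^2+\lambda J(\psi)}\quad\text{subject to}\quad\|A\psi\|_n=1,\quad\langle A\psi,A\hat\psi_l\rangle_n=0\ \ (l<k). \tag{2.2}$$

Its sign is chosen so that $\langle\hat\psi_k,\Sigma\psi_k\rangle\ge0$, and the maximum value is $\hat\sigma_k^2$. The estimated and true scores are $\hat z_k=A\hat\psi_k$ and $z_k=(\langle x_i,\psi_k\rangle)_{i\le n}$.

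Let $S_\eta g$ minimize $\|v-g\|^2+\eta\|v''\|^2$ over $v\in H^2$. The remaining estimates are

$$\hat\beta_0=S_\eta\bar y,\qquad \hat\phi_k=S_\eta\Big(\frac1n\sum_i\hat z_{ik}y_i\Big)=S_\eta\hat G\hat\psi_k.$$

The normal equation $\langle S_\eta g,v\rangle+\eta\langle(S_\eta g)'',v''\rangle=\langle g,v\rangle$ shows that $S_\eta$ is linear. Taking $v=S_\eta g$ shows that it is a contraction. By minimality,

$$\|S_\eta g-g\|^2\le\inf_{v\in H^2}\{\|v-g\|^2+\eta\|v''\|^2\}. \tag{2.3}$$

Define the vectors of curves

$$\mathbf F=(\beta x_i)_{i\le n},\qquad \mathbf F_k=\sum_{l\le k}z_l\phi_l,\qquad \hat{\mathbf F}_k=\sum_{l\le k}\hat z_l\hat\phi_l,$$

with norm given by $\|\mathbf F\|_n^2=n^{-1}\int_c^d\|\mathbf F(t)\|_2^2\,dt$. For an independent new observation, the prediction error is

$$\mathrm{PE}_k=E\Big[\big\|\hat\beta_0+\sum_{l\le k}\langle x_{\rm new}-\bar x,\hat\psi_l\rangle\hat\phi_l-y_{\rm new}\big\|^2\ \Big|\ (x_i,y_i)_{i\le n}\Big].$$

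### 2.2 Asymptotic theory

**Theorem 2.1.** *Suppose that $E\|X\|^4<\infty$, $E\|\varepsilon\|^2<\infty$, and the positive eigenvalues of $\Lambda$ are simple. Take $\lambda_n=C/\sqrt n$, $\eta_n=C_\eta/\sqrt n$ and $c_\tau\le\tau_n\le C_\tau$, with arbitrary positive constants.*

*(a) For each $\alpha\in(0,1)$ there are events $\Omega_{n,\alpha}$, with $P(\Omega_{n,\alpha})>1-\alpha$, having the following property. Let $\sigma_k>0$, let $\psi_1,\dots,\psi_k\in H^2$, and suppose that for some $L$ and all $n$,*

$$\|S_{\eta_n}g-g\|^2\le L/\sqrt n\qquad\text{for }g\in\{\beta_0,\phi_1,\dots,\phi_k\}. \tag{2.4}$$

*Then there are constants $D_k$ and $n_0$ such that, on $\Omega_{n,\alpha}$ and for $n\ge n_0$,*

$$\|\hat\psi_k\|^2+\|\hat\psi_k''\|^2\le D_k,$$

$$\|\hat\beta_0-\beta_0\|^2+|\hat\sigma_k^2-\sigma_k^2|+\|\hat z_k-z_k\|_n^2+\|\hat\phi_k-\phi_k\|^2+\|\hat{\mathbf F}_k-\mathbf F_k\|_n^2\le\frac{D_k}{\sqrt n},$$

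$$\max\Big\{\|\mathbf F-\mathbf F_k\|_n^2,\ \|\mathbf F-\hat{\mathbf F}_k\|_n^2,\ \mathrm{PE}_k-E\|\varepsilon\|^2\Big\}\le\sum_{j>k}\sigma_j^2+\frac{D_k}{\sqrt n}.$$

*(b) Without the smoothness conditions of (a), there is a nonrandom sequence $K_n$ such that, almost surely,*

$$\|\hat{\mathbf F}_{K_n}-\mathbf F\|_n^2\to0\qquad\text{and}\qquad \mathrm{PE}_{K_n}\to E\|\varepsilon\|^2.$$

These conclusions include all the bounds and limits in Theorem 2.3 of Luo and Qi (2017). Both smoothness conditions in (a) are implicit there. The first is needed for their constants, which involve $\|\psi_l''\|$, to be defined.

The second condition, (2.4), holds by (2.3) whenever $\beta_0,\phi_1,\dots,\phi_k\in H^2$. It is also necessary for the stated rates. Indeed, without using (2.4), our proof shows that $\|\hat\beta_0-S_{\eta_n}\beta_0\|^2$ and $\|\hat\phi_l-S_{\eta_n}\phi_l\|^2$ are $O_P(n^{-1/2})$; see (A.7). The rates for $\hat\beta_0,\hat\phi_1,\dots,\hat\phi_k$ therefore force (2.4). The condition is not automatic. Since $S_\eta$ is compact, $\|I-S_\eta\|\ge1$, so by the uniform boundedness principle (2.4) fails for some $\beta_0\in L^2$.

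The constants $D_k$ and $n_0$ depend only on $\alpha$, $k$, the tuning constants, $L$, $\sigma_1,\dots,\sigma_{k+1}$, the norms $\|\psi_l''\|$ for $l\le k$, $\|\beta\|_{\rm HS}$, and the two assumed moments. The original statement lists fewer quantities, and we read the others as fixed features of the model. Some such reading is unavoidable: the error of $\hat\beta_0$ grows with the scale of $\varepsilon$, which is not on that list.

## 3 Discussion

The proof consists mainly of two deterministic lemmas, one for the components and one for the fitted curves. The same lemmas give both parts of the theorem. Problem (2.2) need not have a unique solution, and $\Sigma$ need not be injective.

As in the original theorem, the constants are not uniform in $k$ and the sequence $K_n$ depends on the model. We do not claim that the rates are optimal, and we do not treat tuning by cross-validation.

## Appendix: Proofs

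### A.1 Notation

All sampling errors are collected in the independent, identically distributed vectors

$$\xi_i=(x_i,\ \varepsilon_i,\ x_i\otimes x_i-\Sigma,\ \varepsilon_i\otimes x_i).$$

They lie in a Hilbert direct sum, with the Hilbert–Schmidt norm on the last two coordinates. Our assumptions give $E\xi_1=0$ and $E\|\xi_1\|^2<\infty$. Put $\delta=\delta_n=\|n^{-1}\sum_{i\le n}\xi_i\|$ and $\tilde\Sigma=n^{-1}\sum_{i\le n}x_i\otimes x_i$. Since $\hat\Sigma=\tilde\Sigma-\bar x\otimes\bar x$ and $\hat G-\beta\hat\Sigma=n^{-1}\sum_i\varepsilon_i\otimes x_i-\bar\varepsilon\otimes\bar x$, for $\delta\le1$ we have

$$\|\bar x\|,\ \|\bar\varepsilon\|,\ \|\tilde\Sigma-\Sigma\|\le\delta,\qquad \|\hat\Sigma-\Sigma\|,\ \|\hat G-\beta\hat\Sigma\|\le2\delta. \tag{A.1}$$

In Sections A.2 and A.3 we fix the sample, an integer $k\le r$, and a number $\rho$ such that

$$\lambda+\delta^2/\lambda\le\rho,\qquad \|g_j-\psi_j\|+\lambda J(g_j)\le\rho\quad\text{for some }g_j\in H^2\ \ (j\le k). \tag{A.2}$$

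For part (a) we will take $g_j=\psi_j$ and $\rho$ of order $n^{-1/2}$. Note that (A.2) implies $2\delta\le\rho$ and $\delta\|\psi\|\le\sqrt{\rho\lambda J(\psi)}$.

In these two sections, the constants in $O(\cdot)$ and the meaning of "small $\rho$" depend only on $k$, $\sigma_1,\dots,\sigma_{k+1}$, $\|\beta\|_{\rm HS}$ and $\|\Sigma\|$. In particular, $\|\psi_j\|\le\|\beta\|/\sigma_j=O(1)$.

### A.2 The components

**Lemma A.1.** *Let $k\ge1$ and $w_j=A\psi_j$. If (A.2) holds with $\rho$ small, then $\hat\psi_1,\dots,\hat\psi_k$ exist and*

$$\lambda J(\hat\psi_k)+|\hat\sigma_k^2-\sigma_k^2|+\|\hat z_k-w_k\|_n^2+\|\hat G\hat\psi_k-\phi_k\|^2=O(\rho).$$

*Proof.* We use induction on $k$, so assume the claim for all smaller indices.

*Step 1: a lower bound.* There are only $k-1$ orthogonality constraints in (2.2). Hence they are satisfied by some $g=\sum_{j\le k}u_jg_j$ with $\sum_j u_j^2=1$. Put $\psi=\sum_{j\le k}u_j\psi_j$. By (2.1), $\langle\psi,\Sigma\psi\rangle=1$ and $\|\beta\Sigma\psi\|\ge\sigma_k$. By (A.2), $\|g-\psi\|+\lambda J(g)=O(\rho)$. So (A.1) gives

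$$\|Ag\|_n^2=1+O(\rho),\qquad \|\hat Gg\|\ge\sigma_k-O(\rho).$$

In particular, $g/\|Ag\|_n$ is feasible.

The maximum in (2.2) is attained. Indeed, apart from $J$, the problem involves its argument only through the image under $A$. We may therefore restrict it to the $J$-orthogonal complement of $\ker A$ in $H^2$. That space is finite dimensional, and its feasible set is compact. Evaluating the quotient at $g/\|Ag\|_n$ gives

$$\hat\sigma_k^2\ge\sigma_k^2-O(\rho). \tag{A.3}$$

*Step 2: an upper bound without noise.* Let $T=\beta A^*$. Then $\|TT^*-\Lambda\|=O(\rho)$ by (A.1), and $\langle Tu,e_j\rangle=\sigma_j\langle u,w_j\rangle_n$ by (2.1).

Let $W$ multiply $e_j$ by $\sigma_{k+1}/\sigma_j$ for $j\le k$, and act as the identity on the orthogonal complement of $e_1,\dots,e_k$. Then $\|W\|\le1$ and $\|W\Lambda W\|=\sigma_{k+1}^2$, so $\|WT\|^2=\|WTT^*W\|\le\sigma_{k+1}^2+O(\rho)$. By the definition of $W$,

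$$\|T\hat z_k\|^2=\|WT\hat z_k\|^2+\sum_{j\le k}(\sigma_j^2-\sigma_{k+1}^2)\langle\hat z_k,w_j\rangle_n^2.$$

For $j<k$, orthogonality and the induction hypothesis give $\langle\hat z_k,w_j\rangle_n^2=\langle\hat z_k,w_j-\hat z_j\rangle_n^2=O(\rho)$. With $q=\langle\hat z_k,w_k\rangle_n$ and $\gamma=\sigma_k^2-\sigma_{k+1}^2>0$, the right side is thus at most $\sigma_k^2-\gamma(1-q^2)+O(\rho)$. Since $q^2\le\|w_k\|_n^2=1+O(\rho)$, we conclude that

$$\|T\hat z_k\|^2\le\sigma_k^2-\gamma|1-q^2|+O(\rho). \tag{A.4}$$

*Step 3: comparison.* Put $p=\lambda J(\hat\psi_k)$. Since $T\hat z_k=\beta\hat\Sigma\hat\psi_k$, (A.1) gives $\|\hat G\hat\psi_k-T\hat z_k\|\le2\sqrt{\rho p}$. By (A.3) and (A.4),

$$
\begin{aligned}
(\sigma_k^2-O(\rho))(1+p)&\le\hat\sigma_k^2(1+p)=\|\hat G\hat\psi_k\|^2\\
&\le\sigma_k^2-\gamma|1-q^2|+O(\rho+\sqrt{\rho p}+\rho p).
\end{aligned}\tag{A.5}
$$

Cancel $\sigma_k^2$ from the two ends. For small $\rho$, the arithmetic–geometric mean inequality gives

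$$\sigma_k^2p+\gamma|1-q^2|\le O(\rho+\sqrt{\rho p}+\rho p)\le\tfrac12\sigma_k^2p+O(\rho).$$

Hence $p+|1-q^2|=O(\rho)$, and (A.5) then gives $|\hat\sigma_k^2-\sigma_k^2|=O(\rho)$.

By the sign convention and (A.1), $q=\langle\hat\psi_k,\hat\Sigma\psi_k\rangle\ge-2\sqrt{\rho p}\,\|\psi_k\|\ge-\frac12$. Thus $|1-q|\le2|1-q^2|$, and

$$\|\hat z_k-w_k\|_n^2=2(1-q)+O(\rho)=O(\rho).$$

Finally, each term on the right of

$$\hat G\hat\psi_k-\phi_k=(\hat G\hat\psi_k-T\hat z_k)+T(\hat z_k-w_k)+\beta(\hat\Sigma-\Sigma)\psi_k$$

has norm $O(\sqrt\rho)$. ∎

### A.3 The fitted and predicted curves

Let $\Gamma\ge1$ be any number such that

$$\langle h,\Sigma h\rangle\le\Gamma\big(\|Ah\|_n^2+\lambda\|h\|^2\big)\qquad\text{for all }h\in L^2[a,b]. \tag{A.6}$$

By (A.1), one possible choice is $\Gamma=1+2\delta/\lambda$.

**Lemma A.2.** *Let $k\ge0$. Suppose that (A.2) holds with $\rho$ small, and that $\|S_\eta g-g\|^2\le\rho$ for $g\in\{\beta_0,\phi_1,\dots,\phi_k\}$. Then:*

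1. *$\|\hat\beta_0-\beta_0\|^2$, $\|\hat{\mathbf F}_k-\mathbf F_k\|_n^2$, and $\|\hat\phi_l-\phi_l\|^2$, $\|\hat z_l-z_l\|_n^2$ for $l\le k$, are all $O(\rho)$.*
2. *$\|\mathbf F-\mathbf F_k\|_n^2$ and $\|\mathbf F-\hat{\mathbf F}_k\|_n^2$ both equal $\sum_{j>k}\sigma_j^2+O(\rho)$.*
3. *$\mathrm{PE}_k=E\|\varepsilon\|^2+\sum_{j>k}\sigma_j^2+O(\Gamma\rho)$.*

*Proof.* Since $S_\eta$ is a linear contraction, (A.1) and Lemma A.1 give

$$\|\hat\beta_0-S_\eta\beta_0\|\le\|\beta\bar x+\bar\varepsilon\|=O(\rho),\qquad \|\hat\phi_l-S_\eta\phi_l\|\le\|\hat G\hat\psi_l-\phi_l\|=O(\sqrt\rho). \tag{A.7}$$

The bounds for $\hat\beta_0$ and $\hat\phi_l$ follow.

We treat fitting and prediction together. Let $\nu$ be either the empirical distribution of $x_1,\dots,x_n$, with $\Gamma_\nu=1$, or the distribution of $X$, with $\Gamma_\nu=\Gamma$. In both cases $\Sigma_\nu=\int x\otimes x\,d\nu$ satisfies $\|\Sigma_\nu-\Sigma\|\le\rho$. Write $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$ for the $L^2(\nu)$ norm and inner product of scalar-valued or curve-valued functions of $x$. Define

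$$Z_l(x)=\langle x,\psi_l\rangle,\qquad \hat Z_l(x)=\langle x-\bar x,\hat\psi_l\rangle,$$

$$U=\sum_{l\le k}(\hat Z_l\hat\phi_l-Z_l\phi_l),\qquad R(x)=\beta x-\sum_{l\le k}Z_l(x)\phi_l.$$

*The estimation error $U$.* Put $h_l=\hat\psi_l-\psi_l$. Lemma A.1 gives $\|Ah_l\|_n^2+\lambda\|h_l\|^2=O(\rho)$. Also

$$\hat Z_l(x)-Z_l(x)=\langle x-\bar x,h_l\rangle-\langle\bar x,\psi_l\rangle=\langle x,h_l\rangle-\langle\bar x,\hat\psi_l\rangle.$$

Both constant terms are $O(\rho)$, because $\delta\le\rho$ and $\delta\|\hat\psi_l\|\le(\rho\lambda J(\hat\psi_l))^{1/2}$. Use the first expression for the empirical distribution, and the second with (A.6) for the distribution of $X$. This gives $\|\hat Z_l-Z_l\|_\nu^2=O(\Gamma_\nu\rho)$. Writing $U=\sum_l\{(\hat Z_l-Z_l)\hat\phi_l+Z_l(\hat\phi_l-\phi_l)\}$, we get $\|U\|_\nu^2=O(\Gamma_\nu\rho)$. The empirical case completes the first assertion.

*The truncation error $R$.* Let $Q$ project onto the orthogonal complement of $e_1,\dots,e_k$. By (2.1), $R(x)=Q\beta x$, so

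$$\|R\|_\nu^2=\operatorname{tr}(Q\beta\Sigma_\nu\beta^*Q)=\sum_{j>k}\sigma_j^2+O(\rho).$$

*The cross term.* For $l\le k$ we have $Q\beta\Sigma\psi_l=Q\phi_l=0$. Therefore

$$\int\hat Z_lR\,d\nu=\int(\hat Z_l-Z_l)R\,d\nu+Q\beta(\Sigma_\nu-\Sigma)\psi_l$$

has norm $O(\sqrt{\Gamma_\nu\rho})$. Since $R(x)$ is orthogonal to $\phi_1,\dots,\phi_k$, the cross term is a sum of products of two small factors:

$$\langle R,U\rangle_\nu=\sum_{l\le k}\Big\langle\int\hat Z_lR\,d\nu,\ \hat\phi_l-\phi_l\Big\rangle=O(\Gamma_\nu\rho).$$

For the empirical distribution, $\|\mathbf F-\mathbf F_k\|_n=\|R\|_\nu$ and $\|\mathbf F-\hat{\mathbf F}_k\|_n=\|R-U\|_\nu$. This proves the second assertion. For the distribution of $X$, the function $R$ has mean zero, and the new noise is centered and independent of the new predictor and the data. Hence

$$\mathrm{PE}_k=E\|\varepsilon\|^2+\|R\|_\nu^2-2\langle R,U\rangle_\nu+\|\hat\beta_0-\beta_0+U\|_\nu^2,$$

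which proves the third. ∎

### A.4 Proof of Theorem 2.1 (a)

Let $v=1+E\|\xi_1\|^2$ and $\Omega_{n,\alpha}=\{\delta_n^2\le v/(\alpha n)\}$. Since $E\delta_n^2=E\|\xi_1\|^2/n$, Markov's inequality gives $P(\Omega_{n,\alpha})>1-\alpha$. On this event and for large $n$, both lemmas apply with $g_j=\psi_j$ and

$$\rho=\frac1{\sqrt n}\Big\{C+\frac v{\alpha C}+L+C\max_{j\le k}\big(\|\psi_j\|^2+C_\tau\|\psi_j''\|^2\big)\Big\},\qquad \Gamma=1+\frac2C\sqrt{\frac v\alpha}.$$

Lemma A.1 bounds $\|\hat\psi_k\|^2+c_\tau\|\hat\psi_k''\|^2$ by a multiple of $\rho/\lambda_n$, which does not depend on $n$. The other inequalities are stated in the two lemmas. ∎

### A.5 Proof of Theorem 2.1 (b)

We use a standard maximal inequality of the type of Hájek and Rényi (1955). Let $\bar\zeta_n$ be the average of $n$ independent copies of a centered, square integrable element $\zeta$ of a separable Hilbert space. For $0<\theta<1$ and real $N>0$,

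$$E\sup_{n\ge N}n^\theta\|\bar\zeta_n\|^2\le c_\theta N^{\theta-1}E\|\zeta\|^2. \tag{A.8}$$

Indeed, Doob's inequality gives $E\max_{n\le m}\|n\bar\zeta_n\|^2\le4mE\|\zeta\|^2$. The block $2^jN\le n<2^{j+1}N$ therefore contributes at most $8(2^jN)^{\theta-1}E\|\zeta\|^2$, and we sum over $j\ge0$.

Take $\zeta=\xi_1$ and $\theta=4/5$, and let $N\to\infty$. This shows that, almost surely, $\delta_n\le n^{-2/5}$ for all large $n$. Define the nonrandom numbers

$$\rho_{n,k}=\lambda_n+\frac{n^{-4/5}}{\lambda_n}+\sum_{j\le k}\inf_{g\in H^2}\{\|g-\psi_j\|+\lambda_nJ(g)\}+\sum_{g\in\{\beta_0,\phi_1,\dots,\phi_k\}}\|S_{\eta_n}g-g\|^2.$$

By (2.3) and the density of $H^2$ in $L^2$, we have $\rho_{n,k}\to0$ for each fixed $k\le r$. Lemma A.2 provides nonrandom constants $M_k$ such that, whenever $\delta_n\le n^{-2/5}$ and $M_k\rho_{n,k}\le1$,

$$\max\Big\{\|\hat{\mathbf F}_k-\mathbf F\|_n^2,\ \big|\mathrm{PE}_k-E\|\varepsilon\|^2\big|\Big\}\le\sum_{j>k}\sigma_j^2+\Gamma M_k\rho_{n,k}. \tag{A.9}$$

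If $r<\infty$, take $K_n=r$. Otherwise choose $n_1<n_2<\cdots$ such that $M_k\rho_{n,k}\le1/k$ for $n\ge n_k$, and put $K_n=k$ for $n_k\le n<n_{k+1}$. In either case $M_{K_n}\rho_{n,K_n}\to0$ and $\sum_{j>K_n}\sigma_j^2\to0$. Part (b) now follows from (A.9) and Lemma A.3 below. ∎

Lemma A.3 is needed only to dispense with smoothness. If the conditions of (a) hold for every $k\le r$, then $\rho_{n,k}=O(n^{-3/10})$ for each $k$, while $1+2\delta_n/\lambda_n=O(n^{1/10})$ almost surely. It then suffices to choose $K_n$ as above with $n^{1/10}\rho_{n,k}$ in place of $\rho_{n,k}$.

Comparisons of the form (A.6) are common in the analysis of ridge regression (Caponnetto and De Vito, 2007). We need an almost sure version under a fourth moment.

**Lemma A.3.** *If $E\|X\|^4<\infty$ and $\lambda_n=C/\sqrt n$, then almost surely there is a finite $\Gamma$ such that (A.6) holds for all large $n$.*

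*Proof.* Let $\mu_j$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenfunctions $v_j$. Put $\Delta_n=\tilde\Sigma-\Sigma$ and

$$V^2=\sum_j\ \sup_{n:\ \lambda_n\le\mu_j}\frac{\|\Delta_nv_j\|^2}{\lambda_n\mu_j}.$$

Apply (A.8) to each term, with $\zeta=\langle X,v_j\rangle X-\Sigma v_j$, $\theta=1/2$ and $N=(C/\mu_j)^2$. This gives

$$EV^2\le c_{1/2}C^{-2}\sum_jE\big[\|X\|^2\langle X,v_j\rangle^2\big]\le c_{1/2}C^{-2}E\|X\|^4.$$

So almost surely $V<\infty$, and $\|\bar x\|^2\le n^{-4/5}\le\lambda_n$ for all large $n$. Fix such an $n$ and any $h$, and put $m^2=\|Ah\|_n^2+\lambda_n\|h\|^2$. Then $\langle h,\tilde\Sigma h\rangle=\|Ah\|_n^2+\langle\bar x,h\rangle^2\le m^2$.

Let $g$ be the projection of $h$ onto the span of $\{v_j:\mu_j\ge\lambda_n\}$, and put $s^2=\langle g,\Sigma g\rangle$. Then $\sqrt{\lambda_n}\|g\|\le s$. Expanding $g$ in the $v_j$ and using Cauchy–Schwarz gives $\|\Delta_ng\|\le V\sqrt{\lambda_n}\,s$. Hence $\langle g,\tilde\Sigma g\rangle\le(1+V)s^2$, and

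$$s^2=\langle g,\Sigma h\rangle=\langle g,\tilde\Sigma h\rangle-\langle\Delta_ng,h\rangle\le\big(\sqrt{1+V}+V\big)\,s\,m.$$

Therefore

$$\langle h,\Sigma h\rangle\le s^2+\lambda_n\|h\|^2\le\Big\{1+\big(\sqrt{1+V}+V\big)^2\Big\}m^2.\qquad∎$$

## References

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7, 331–368.

Hájek, J. and Rényi, A. (1955). Generalization of an inequality of Kolmogorov. *Acta Mathematica Academiae Scientiarum Hungaricae*, 6, 281–283.

Izenman, A. J. (1975). Reduced-rank regression for the multivariate linear model. *Journal of Multivariate Analysis*, 5, 248–264.

Luo, R. and Qi, X. (2015). Signal extraction approach for sparse multivariate response regression. arXiv:1508.01105.

Luo, R. and Qi, X. (2017). Function-on-function linear regression by signal compression. *Journal of the American Statistical Association*, 112, 690–705.

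Qi, X. and Zhao, H. (2011). Some theoretical properties of Silverman's method for smoothed functional principal component analysis. *Journal of Multivariate Analysis*, 102, 741–767.

Ramsay, J. O. and Silverman, B. W. (2005). *Functional Data Analysis*, 2nd ed. Springer.

Silverman, B. W. (1996). Smoothed functional principal components analysis by choice of norm. *The Annals of Statistics*, 24, 1–24.

Turri, G., Kostic, V., Novelli, P. and Pontil, M. (2023). A randomized algorithm to solve reduced rank operator regression. arXiv:2312.17348.

Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *The Annals of Statistics*, 41, 2905–2947.
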